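\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\om}{\bar o}

\title{Exactly Feasible Greedy Auto-bidding and the Optimal Trade-off between Value and Cost-per-Click Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertising campaign often has a budget together with upper and lower bounds on its cost-per-click (CPC). Yang, Luo, Jin and Zhu showed that a greedy rule for this problem loses at most the value of two clicks, provided that both CPC bounds may be violated by a small amount. We remove the violation and determine what removing it costs. For every pair of tolerances on the two bounds, we find the exact worst-case loss of greedy rules on campaigns above an explicit size, and attain it in linear time. At zero tolerance the loss is $1+W/C_l$ clicks, where $W$ is the highest price and $C_l$ is the lower bound. It is two clicks when the lower bound is sufficiently slack. In the setting of the earlier theorem, the loss and the violation can be halved simultaneously. We also give a polynomial-time algorithm that, above an explicit size, meets all constraints exactly and comes within $1+\varepsilon$ clicks of the 0-1 optimum. Coming within one click is NP-hard.
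\end{abstract}

\noindent\textbf{Keywords:} Advertising, Auto-bidding, Rounding, Integrality Gap

\section{Introduction}

In live advertising, as in other forms of real-time bidding, an advertiser states a few constraints and an auto-bidder decides which impressions to buy. The usual constraints are a budget and a cap on the cost-per-click (CPC) \cite{mcb,uscb}. Some advertisers also set a floor on the CPC in order to keep out low-quality traffic. Decisions are frequent, so platforms favor a rule with few parameters, such as a bid that is an affine function of the predicted value.

Such rules come from the dual of a linear program (LP) \cite{abm,mcb}. The LP can buy a fraction of an impression and the bidder cannot, so the rule may lose value and may break a constraint. Yang, Luo, Jin and Zhu \cite{bicb} quantified both effects for their Binary Constrained Bidding (BiCB) algorithm. Their main theorem bounds the loss by the value of two clicks, after widening the CPC interval by an amount of order $1/B$, where $B$ is the budget. It gives no guarantee for the interval that the advertiser actually set.

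The difficulty is that a CPC constraint is not preserved when impressions are discarded. Dropping a cheap impression can break the cap, and buying it can break the budget. Narrowing the interval in advance does not solve this: when all prices lie near one of its ends, an arbitrarily small change can remove all the value.

Our method leaves the interval alone and reserves clicks instead. We solve the LP again with slightly fewer clicks, which loses little because CPC constraints are invariant under scaling. The money saved is then used to round the fractional impressions in a safe direction. The main work is to find the smallest reserve that always suffices.

Our contributions are as follows: 1) We give a linear-time greedy rule and bound its loss for every pair of CPC tolerances, including zero; 2) We prove a matching lower bound for every such pair; 3) In the setting of \cite{bicb}, we halve both the loss and the CPC error; 4) We bound the additive integrality gap on all instances, and show that the bound is exact for an infinite family of parameters; 5) Beyond greedy rules, we show that a loss of $1+\varepsilon$ clicks with exact feasibility is achievable in polynomial time, and that a loss of one click is NP-hard.

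\section{Formulation and Dual Analysis}

There are $N$ impressions. Impression $i$ has click-through rate $a_i\in(0,1]$, price per click $w_i\in[0,W]$, and value per click $o_i\in[0,\om]$. These are $pctr_i$, $wp_i$ and $obj_i$ in \cite{bicb}. As in the main theorem there, the traffic is known. The clicks, spend and value of $x\in[0,1]^N$ are
\[
K(x)=\sum_i a_ix_i,\qquad S(x)=\sum_i a_iw_ix_i,\qquad V(x)=\sum_i a_io_ix_i .
\]
The budget is $B>0$ and the CPC bounds are $0<C_l<C_u$. We assume $W\ge C_l$, since otherwise nothing can be bought. Put
\[
g_u=S-C_uK,\qquad g_l=C_lK-S,\qquad \Delta=C_u-C_l,\qquad D=\max\{W-C_u,\ C_l\}.
\]
Thus every price is within distance $D$ of the interval $[C_l,C_u]$. The linear program is
\begin{equation}
\max_{x\in[0,1]^N} V(x)\quad\text{s.t.}\quad S(x)\le B,\quad g_u(x)\le0,\quad g_l(x)\le0. \tag{LP1}
\end{equation}
We write $V_c^*$ for its optimum and $V_d^*\le V_c^*$ for the optimum over $\{0,1\}^N$. The zero vector is feasible. A loss of $L$ clicks means a loss in value of $L\om$.

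Given tolerances $\tau=(\tau_u,\tau_l)\ge0$, a vector $y\in\{0,1\}^N$ is \emph{$\tau$-feasible} if
\[
S(y)\le B,\qquad g_u(y)\le\tau_u,\qquad g_l(y)\le\tau_l .
\]
For $y\ne0$ the last two conditions say that the CPC lies in $[C_l-\tau_l/K(y),\ C_u+\tau_u/K(y)]$. The budget is never relaxed, and \emph{feasible} means $\tau=0$.

With multipliers $p,q_u,q_l\ge0$, the Lagrangian of (LP1) is $pB+\sum_i a_i(o_i-h-sw_i)x_i$, where $h=C_lq_l-C_uq_u$ and $s=p+q_u-q_l$. Accordingly, we call $y\in\{0,1\}^N$ a \emph{greedy solution} if for some real $h,s$,
\begin{equation}\label{eq:greedy}
y_i=1\ \text{ whenever } o_i>h+sw_i,\qquad y_i=0\ \text{ whenever } o_i<h+sw_i .
\end{equation}
This is the form of the rule in \cite{bicb}. Section~\ref{sec:impl} treats ties and the sign of $s$.

A \emph{rounding} of $z\in[0,1]^N$ is a 0-1 vector that agrees with $z$ on its integral coordinates. We use the following standard fact.

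\begin{lemma}\label{lem:basic}
Consider maximizing $V$ over $[0,1]^N$ under finitely many linear constraints on $(K,S)$. Any optimal solution can be changed, keeping $K$, $S$ and $V$ fixed, into one with at most two fractional coordinates. Every rounding of an optimal solution is greedy.
\end{lemma}

\begin{proof}
Any three fractional coordinates support a nonzero direction along which $K$ and $S$ are constant. By optimality $V$ is constant along it too. Move until a coordinate becomes integral, and repeat. By LP duality, an optimal solution maximizes $V-hK-sS$ over the cube for some $h,s$. It therefore satisfies \eqref{eq:greedy}, and so do its roundings.
\end{proof}

Take $W=\max_i w_i$ and $\om=\max_i o_i$. Theorem~1 of \cite{bicb} states that the greedy solution given by the duals of (LP1) has value at least $V_d^*-2\om$ and CPC within
\[
\epsilon^c=\max\Big\{\frac{2C_u^2}{B-2C_u},\ \frac{2C_lW}{B}\Big\}
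\]
of $[C_l,C_u]$. The proof uses that the LP optimum spends the whole budget, and some such assumption is needed. For example, take $a=o=(1,1)$, $w=(1,3)$, the interval $[1.4,1.5]$ and a large $B$. The LP optimum is $(1,1/3)$, and the rule buys only the first impression. Its CPC is $1$, although $\epsilon^c\to0$ as $B\to\infty$. Our four theorems do not assume that the budget is exhausted.

\section{Solution based on Click Reservation}

Fix an optimal solution $x^*$ of (LP1). We may assume $x^*\ne0$. Let $K^*=K(x^*)$ and $C^*=S(x^*)/K^*$. For a reserve of $\rho\ge0$ clicks, put $\kappa=K^*-\rho$ and consider
\begin{equation}
\max_{z\in[0,1]^N} V(z)\quad\text{s.t.}\quad K(z)=\kappa,\quad C_l\kappa\le S(z)\le C^*\kappa. \tag{LP2}
\end{equation}
If $\kappa>0$, then $(\kappa/K^*)x^*$ is feasible for (LP2). So the reserve costs at most a fraction $\rho/K^*$ of the value and leaves at least $\rho C^*$ of the budget unspent. Algorithm~\ref{alg} rounds the result.

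\begin{algorithm}[h]
\caption{Greedy rounding with a click reserve}\label{alg}
\begin{algorithmic}
\REQUIRE the impressions, $B$, $C_l$, $C_u$, tolerances $\tau$, reserve $\rho$
\STATE solve (LP1) and compute $K^*$, $C^*$ and $\kappa=K^*-\rho$
\IF{$\kappa\le1$}
\RETURN the zero vector
\ENDIF
\STATE find an optimal solution $z$ of (LP2) with at most two fractional coordinates
\RETURN the most valuable $\tau$-feasible vector among the at most four roundings of $z$
\end{algorithmic}
\end{algorithm}

Write $t_+=\max\{t,0\}$. The reserves required by the upper and the lower CPC bound are
\begin{equation}\label{eq:rho}
\rho_u=\Big(1-\sqrt{\tau_u/C_u}\Big)_+^2,\qquad \rho_l=\frac{(W-\tau_l)_+}{C_l}.
\end{equation}

\section{Theoretical Analysis}

This section states the results. The proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $\tau\ge0$, and suppose that one of the following holds:
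\begin{enumerate}
\item[(a)] $\rho=\max\{\rho_u,\rho_l\}$ and $\tau_u+\tau_l+\Delta\,(K^*-\rho-1)_+\ge D$;
\item[(b)] $\rho=\rho_u$ and $\tau_l+(C^*-C_l)(K^*-\rho-1)_+\ge W$.
\end{enumerate}
Then Algorithm~\ref{alg} returns a $\tau$-feasible greedy solution $y$ with
\[
V(y)\ \ge\ \Big(1-\frac{\rho}{K^*}\Big)V_c^*-\om\ \ge\ V_c^*-(1+\rho)\,\om\ \ge\ V_d^*-(1+\rho)\,\om .
\]
\end{theorem}

Condition (a) asks for a minimum number of clicks, and (b) asks that the LP optimum not be too close to the floor. At $\tau=0$ every constraint holds exactly, and the loss is at most $1+W/C_l$ clicks in case (a) and two clicks in case (b). At $\tau=(C_u,W)$, condition (a) always holds and the loss is at most one click. In CPC units, that endpoint compares with \cite{bicb} as follows.

\begin{proposition}\label{prop:half}
Suppose that $S(x^*)=B>C_u$. For any optimal duals of (LP1), ties can be broken so that the greedy solution $y$ satisfies $S(y)\le B$, $V(y)\ge V_c^*-\om$, and
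\[
C_l-\frac{C_lW}{B}\ \le\ \frac{S(y)}{K(y)}\ \le\ C_u+\frac{C_u^2}{B-C_u}.
\]
In particular, for $B>2C_u$ the CPC error is at most $\epsilon^c/2$.
\end{proposition}

The trade-off in Theorem~\ref{thm:main} is optimal at every point.

\begin{theorem}\label{thm:tight}
Fix $0<C_l<C_u<W$ and $\tau\ge0$. Take $\rho$ from either case of Theorem~\ref{thm:main}, and let $L<1+\rho$. For each statement below there are instances that satisfy it, meet the condition of that case, and have $\om=1$ and arbitrarily large $K^*$.
\begin{enumerate}
\item[(i)] Every $\tau$-feasible 0-1 vector has value less than $V_c^*-L$.
\item[(ii)] Every $\tau$-feasible greedy solution has value less than $V_d^*-L$.
\end{enumerate}
\end{theorem}

Hence the worst-case loss of the best greedy solution on large campaigns, against either benchmark, is exactly
\[
1+\max\Big\{\big(1-\sqrt{\tau_u/C_u}\big)_+^2,\ (W-\tau_l)_+/C_l\Big\}\quad\text{clicks}.
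\]

We next drop the size condition. At $\tau=0$, condition (a) reads $K^*\ge\Gamma$, where
\[
\Gamma=1+\frac{W}{C_l}+\mu,\qquad \mu=\frac{D}{\Delta}.
\]

\begin{theorem}\label{thm:gap}
Every instance has a feasible greedy solution of value at least $V_c^*-\Gamma\om$. Conversely, let $W\ge C_l+C_u$. For every positive $K_0<\Gamma-1+\mu/\lceil\mu\rceil$ there is an instance with $\om=1$, $K^*=V_c^*=K_0$ and $V_d^*=0$.
\end{theorem}

For $W\ge C_l+C_u$, this determines the worst-case additive integrality gap to within less than one click, and exactly when $\mu$ is an integer. In that case $\Gamma$ is also a sharp threshold. With at least $\Gamma$ clicks the loss is at most $1+W/C_l$, and with any smaller number the whole value can be lost.

By Theorem~\ref{thm:tight}(ii), no greedy rule avoids the term $W/C_l$ at zero tolerance. An algorithm that selects impressions individually can avoid it, when compared with $V_d^*$.

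\begin{theorem}\label{thm:poly}
Let the input be rational and let $0<\varepsilon\le1$.
\begin{enumerate}
\item[(i)] In time polynomial in the input length and $1/\varepsilon$, one can compute a feasible $y\in\{0,1\}^N$ such that $V(y)\ge V_d^*-(1+\varepsilon)\om$ whenever $V_d^*\ge(1+\varepsilon+\mu)\om$.
\item[(ii)] Finding a feasible $y$ with $V(y)\ge V_d^*-\om$ is NP-hard, even when $\mu<2$ and $V_d^*/\om$ exceeds any given constant.
\item[(iii)] Fix rational $C_l,C_u,W$ with $W\ge C_l+C_u$, and let $0<L<1+\mu$. It is NP-hard to distinguish $V_d^*=0$ from $V_d^*>L\om$.
\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, both the loss and the size condition in (i) are therefore optimal up to $\varepsilon$. Table~\ref{tab} collects the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{lcccl}
\toprule
Result & Greedy & CPC error & Loss in clicks & Condition\\
\midrule
Yang et al.\ \cite{bicb} & yes & $\epsilon^c$ & $2$ & budget exhausted\\
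\midrule
Proposition~\ref{prop:half} & yes & $\epsilon^c/2$ & $1$ & budget exhausted\\
Theorem~\ref{thm:main}(b) & yes & $0$ & $2$ & $(C^*-C_l)(K^*-2)\ge W$\\
Theorem~\ref{thm:main}(a) & yes & $0$ & $1+W/C_l$ & $K^*\ge\Gamma$\\
Theorem~\ref{thm:gap} & yes & $0$ & $\Gamma$ & none\\
Theorem~\ref{thm:poly} & no & $0$ & $1+\varepsilon$ & $V_d^*\ge(1+\varepsilon+\mu)\om$\\
\bottomrule
\end{tabular}
\caption{Loss against the 0-1 optimum. The budget is respected in every row.}\label{tab}
\end{table}

As an illustration, take the example campaign of \cite{bicb}: $B=300$, $[C_l,C_u]=[1.2,2]$, $W=3$, $\om=1$ and optimal value at least $100$. The earlier theorem gives a loss of $2\%$ with a CPC error of about $0.027$. Proposition~\ref{prop:half} gives $1\%$ with an error of about $0.013$. Here $\Gamma=5$ and $K^*\ge100$, so the size condition holds easily. With no CPC error, Algorithm~\ref{alg} loses at most $3.5\%$, and at most $2\%$ if $C^*\ge1.24$. The algorithm of Theorem~\ref{thm:poly} loses at most $(1+\varepsilon)\%$, also with no error.

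\section{Implementation}\label{sec:impl}

Four points matter when Algorithm~\ref{alg} is used in a bidding system.
\begin{enumerate}
\item \emph{Running time.} An LP over $[0,1]^N$ with a fixed number of further constraints can be solved, with optimal multipliers, in $O(N)$ arithmetic operations \cite{mt,zemel}. The reduction in Lemma~\ref{lem:basic} takes at most $N$ constant-time steps. So Algorithm~\ref{alg} takes $O(N)$ operations.

\item \emph{Ties.} Suppose that the points $(w_i,o_i)$ are distinct and no non-vertical line contains three of them. In \cite{bicb} this is arranged by perturbing the values. The threshold line then contains at most two points, and their prices differ. An arbitrarily small change of $(h,s)$ puts each on whichever side we choose, so the output is described by two numbers with no ties.

\item \emph{Bids.} For $s>0$, rule \eqref{eq:greedy} is the outcome of bidding $(o_i-h)/s$. As in \cite{bicb}, a CPC floor can force $s\le0$, and a discrete version of their Assumption~1 excludes this. Suppose that the values are distinct and that the maximizer $z'$ of $V$ under the sole constraint $K=\kappa$ has CPC above $C_l$. A multiplier $s<0$ in (LP2) would give $S(z)=C_l\kappa<S(z')$. Then $V-hK-sS$ would be larger at $z'$ than at $z$, which is impossible. If $s=0$, at most one point is tied, and a small shift and tilt of the line make $s>0$.

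\item \emph{Units.} If every $a_i$ is at most $\bar a$, we may divide the $a_i$, $B$ and $\tau$ by $\bar a$. The unit of loss then becomes $\bar a\,\om$. Replacing clicks by conversions gives the same results for bounds on the cost per acquisition.
\end{enumerate}

\section{Discussion}

Yang et al.\ \cite{bicb} is the closest work. The two-sided model, the greedy rule and the observation that only two impressions need rounding are taken from it. It builds on the dual bidding formulas for upper-bound constraints of Yang et al.\ \cite{mcb} and He et al.\ \cite{uscb}. Aggarwal, Badanidiyuru and Mehta \cite{abm} derive such a formula for general affine constraints, which reproduces the LP solution apart from tied queries; see also the survey \cite{survey}. Our results concern the effect of those remaining queries.

Amar and Renegar \cite{ar} show that linear bids are nearly optimal under a budget alone, where rounding down is always safe. Livni Navon et al.\ \cite{navon} round an auto-bidding LP with proportional representation constraints and unit click rates, and satisfy the constraints approximately. Feng, Padmanabhan and Wang \cite{fpw} study regret under budget and return-on-spend constraints. Yang, Zuo and Kim \cite{grm} bound the violation caused by forecast errors. These last two works address unknown traffic, a source of error separate from the one studied here.

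Two of our tools come from the knapsack literature. Caprara et al.\ \cite{ckpp} round a knapsack LP with a cardinality constraint by keeping the lighter of two fractional items. The initial rounding in Appendix~\ref{app:main}, which gives Proposition~\ref{prop:half}, adapts that step to unequal click rates. The list in the proof of Theorem~\ref{thm:poly} is a standard approximate Pareto set that is exact in one coordinate \cite{ekp,herzel}. We add a repair step that makes both CPC bounds exact.

Our guarantees are for known traffic and predicted click rates, and we report no experiments. The algorithm of Theorem~\ref{thm:poly} has a high polynomial degree and serves to settle the complexity question. For campaigns with fewer than $\Gamma$ clicks, we have not determined the exact integrality gap when $W<C_l+C_u$ or when $\mu$ is not an integer.

\section{Conclusion}

Reserving a few clicks lets a greedy rule respect a budget and both CPC bounds exactly. Formula \eqref{eq:rho} gives the reserve for every tolerance, and the resulting loss is the best possible. Without the restriction to greedy rules, the loss achievable in polynomial time on large campaigns approaches one click and, unless $\mathrm P=\mathrm{NP}$, cannot reach it.

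\appendix
\section*{APPENDIX}

\section{Proof for Theorem~\ref{thm:main} and Proposition~\ref{prop:half}}\label{app:main}

Call a 0-1 vector \emph{high} if $g_u>\tau_u$ and \emph{low} if $g_l>\tau_l$. No vector is both, because $g_u+g_l=-\Delta K\le0$. The first lemma says that one impression cannot carry a large enough solution across the whole interval.

\begin{lemma}\label{lem:jump}
Let $y'$ be obtained from $y$ by adding one impression $j$, and suppose $\tau_u+\tau_l+\Delta K(y)\ge D$. Then it is impossible that one of $y,y'$ is high and the other is low.
\end{lemma}

\begin{proof}
We have
\begin{align*}
g_l(y)+g_u(y')&=a_j(w_j-C_u)-\Delta K(y),\\
g_u(y)+g_l(y')&=a_j(C_l-w_j)-\Delta K(y).
\end{align*}
Both right sides are at most $D-\Delta K(y)\le\tau_u+\tau_l$.
\end{proof}

A rounding $y$ of $z$ is \emph{admissible} if it discards at most one click, that is, if $\sum_{i:y_i=0}a_iz_i\le1$. An admissible rounding satisfies
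\begin{equation}\label{eq:adm}
K(y)\ge K(z)-1,\qquad S(y)\ge S(z)-W,\qquad V(y)\ge V(z)-\om .
\end{equation}

\begin{lemma}\label{lem:round}
Let $z\in[0,1]^N$ have at most two fractional coordinates. Suppose that $k=K(z)-1\ge0$, that $C=S(z)/K(z)\in[C_l,C_u]$, and that $\tau_u+\tau_l+\Delta k\ge D$. Put $\sigma=\tau_l+(C-C_l)k$. Then $z$ has an admissible rounding $y$ that is neither high nor low and satisfies
\[
S(y)-S(z)\le\max\{C\rho_u,\ W-\sigma\}.
\]
\end{lemma}

\begin{proof}
If $z$ is integral, take $y=z$. Otherwise label the fractional coordinates $1,2$ with $w_1\le w_2$, or just $1$ if there is only one. For these coordinates let $d_i=a_iz_i>0$ and $u_i=a_i-d_i>0$. Identify a rounding with the set $T$ of coordinates rounded up. Every nonempty $T$ is admissible. Define
\[
\delta_K(T)=K(T)-K(z),\qquad \delta_S(T)=S(T)-S(z),
\]
\[
e(T)=S(T)-CK(T)=\delta_S(T)-C\delta_K(T)=\sum_{i\in T}u_i(w_i-C)-\sum_{i\notin T}d_i(w_i-C),
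\]
where the sums range over the fractional coordinates.

Note that $g_u=e-(C_u-C)K$ and $g_l=-e-(C-C_l)K$. An admissible $T$ has $K(T)\ge k$, and hence
\begin{align}
T\text{ high}&\ \Longrightarrow\ e(T)>\tau_u\ge0, \label{eq:high}\\
T\text{ low}&\ \Longrightarrow\ e(T)<-\sigma\le0, \label{eq:low}\\
T\text{ low and }\delta_K(T)\le0&\ \Longrightarrow\ \delta_S(T)<-\sigma. \label{eq:save}
\end{align}
Lemma~\ref{lem:jump} applies to any two admissible roundings that differ in one coordinate.

\medskip\noindent\emph{The initial rounding.} Choose a rounding $T_0$, a coordinate $j\notin T_0$ and a number $m$ as follows:
\[
\begin{array}{lllll}
\text{(A)}&\text{one fractional coordinate:}&T_0=\emptyset,&j=1,&m=d_1;\\
\text{(B)}&\text{two, with } d_2<u_1:&T_0=\emptyset,&j=1,&m=d_1+d_2;\\
\text{(C)}&\text{two, with } d_2\ge u_1:&T_0=\{1\},&j=2,&m=d_2-u_1.
\end{array}
\]
In each case $0\le m<a_j\le1$ and $T_0$ is admissible. Using $w_1\le w_2$ in (B) and (C), we get
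\begin{equation}\label{eq:init}
\delta_K(T_0)=-m\le0,\qquad \delta_S(T_0)\le-mw_j\le0 .
\end{equation}
If $T_0$ is neither high nor low, we are done.

\medskip\noindent\emph{Suppose that $T_0$ is high.} By \eqref{eq:high} and \eqref{eq:init},
\[
\tau_u<e(T_0)\le m(C-w_j).
\]
So $m>0$, $w_j<C-\tau_u/m$ and $\tau_u<C$. Let $T=T_0\cup\{j\}$. Then $e(T)\le(a_j-m)(w_j-C)<0$, so $T$ is not high. By Lemma~\ref{lem:jump} it is not low. By \eqref{eq:init} and the AM--GM inequality,
\[
\delta_S(T)\le(a_j-m)w_j\le(1-m)\Big(C-\frac{\tau_u}{m}\Big)
=C+\tau_u-mC-\frac{\tau_u}{m}\le C\Big(1-\sqrt{\tau_u/C}\Big)^2 .
\]
This is at most $C\rho_u$, because $\tau_u<C\le C_u$.

\medskip\noindent\emph{Suppose that $T_0$ is low.} By \eqref{eq:save} and \eqref{eq:init}, $\delta_S(T_0)<-\sigma$. Follow the sequence for the relevant case, and stop at the first rounding that is not low:
\[
\text{(A)}\ \ \emptyset,\ \{1\};\qquad
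\text{(B)}\ \ \emptyset,\ \{2\},\ \{1,2\};\qquad
\text{(C)}\ \ \{1\},\ \{1,2\},\ \{2\},\ \emptyset .
\]
We show that we do stop, that every rounding visited is admissible, and that the last one has $\delta_S<W-\sigma$. It is then not high by Lemma~\ref{lem:jump}, since its predecessor is low.

In (A), $e(\emptyset)<0$ gives $w_1>C$. So $e(\{1\})>0$, and $\{1\}$ is not low by \eqref{eq:low}. Adding one impression costs at most $W$, which gives the bound on $\delta_S$.

In (B), $e(\emptyset)<0$ gives $w_2>C$, and we have $\delta_S(\{2\})<W-\sigma$. If $\{2\}$ is low, then
\[
0<u_2(w_2-C)<d_1(w_1-C).
\]
Hence $w_1>C$ and, as $w_1\le w_2$, also $u_2<d_1$. So $\delta_K(\{2\})=u_2-d_1<0$, and \eqref{eq:save} gives $\delta_S(\{2\})<-\sigma$. Therefore $\delta_S(\{1,2\})<W-\sigma$. Both prices exceed $C$, so $e(\{1,2\})>0$ and $\{1,2\}$ is not low.

In (C), every rounding has $\delta_S\le\delta_S(\{1,2\})<W-\sigma$. Suppose that $\{1,2\}$ and $\{2\}$ are both low. From $e(\{1,2\})<0$ we get $w_1<C$. From $e(\{2\})<0$ we then get
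\[
0<d_1(C-w_1)<u_2(C-w_2).
\]
Hence $w_2<C$ and, as $w_1\le w_2$, also $d_1<u_2$. So $d_1+d_2<a_2\le1$, and $\emptyset$ is admissible. Both prices are below $C$, so $e(\emptyset)>0$ and $\emptyset$ is not low.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $V_c^*\le\om K^*$ and $V_d^*\le V_c^*$, it suffices to prove the first inequality. If $\kappa\le1$, then $(\kappa/K^*)V_c^*\le\om$, and the zero vector, which is greedy and feasible, suffices.

Let $\kappa>1$, and let $z$ be the solution of (LP2) used by the algorithm. Then $V(z)\ge(\kappa/K^*)V_c^*$, and the CPC $C$ of $z$ lies in $[C_l,C^*]$. Put $k=\kappa-1$. The condition $\tau_u+\tau_l+\Delta k\ge D$ is assumed in case (a). In case (b) it follows from $C^*-C_l\le\Delta$ and $D\le W$.

Let $y$ be given by Lemma~\ref{lem:round}. It has the required value by \eqref{eq:adm}, and it is neither high nor low. It remains to check the budget.

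In case (a), $W-\sigma\le W-\tau_l\le C_l\rho_l\le C\rho$ and $C\rho_u\le C\rho$. Thus
\[
S(y)\le C(\kappa+\rho)\le C^*K^*\le B.
\]
In case (b), the hypothesis gives $W-\sigma\le(C^*-C)k$. Thus
\[
S(y)\le\max\{C(\kappa+\rho),\ C\kappa+(C^*-C)k\}\le C^*K^*\le B .
\]
So $y$ is $\tau$-feasible. The algorithm returns a $\tau$-feasible rounding of at least the same value, which is greedy by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
By Lemma~\ref{lem:basic} we may assume that $x^*$ has at most two fractional coordinates. Let $y$ be the initial rounding $T_0$ of $z=x^*$, or $x^*$ itself if it is integral. By complementary slackness, $y$ satisfies \eqref{eq:greedy} for any optimal duals. The admissibility of $T_0$ and \eqref{eq:init} do not depend on the tolerances. With \eqref{eq:adm} they give $V(y)\ge V_c^*-\om$ and
\[
B-W\le S(y)\le B,\qquad 0<\frac{B}{C_u}-1\le K^*-1\le K(y)\le K^*\le\frac{B}{C_l}.
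\]
Dividing gives both CPC bounds.
\end{proof}

\section{Proof for Theorem~\ref{thm:tight}}

We use three families of instances, each with at most two types of impression. All click rates are $1$, and all prices and values are positive. There are $M$ impressions of each type, where $M>(B+\tau_l)/C_l$ is large. Since $C_lK\le S+\tau_l$, any $\tau$-feasible vector has fewer than $M$ clicks, and so does any solution of (LP1). Let $\eta>0$ be small. In each family we give a feasible fractional solution $x$ and bound $V(x)-V(y)$ from below for all $\tau$-feasible $y$.

\medskip\noindent\emph{Family 1: loss $1$.} Use one type, with price $C_u$ and value $1$. Let $B=(m+1-\eta)C_u$ for a large integer $m$. The solution $x$ buys $m+1-\eta$ clicks, while $V(y)\le m$.

\medskip\noindent\emph{Family 2: loss $1+\rho_l$, for $\tau_l<W$.} For a large integer $m$ put
\[
r=\Big\lfloor\frac{mW+\tau_l}{C_l}\Big\rfloor,\qquad w=\frac{rC_l-\tau_l-2\eta}{m},\qquad B=(m+1)w-\eta .
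\]
Then $w<W$, and $w\to W$ as $m\to\infty$. The two types have prices $\eta/M<C_l$ and $w>C_l$, and both have value $1$. Let $x$ spend $B$ at CPC exactly $C_l$, so that
\[
V(x)=\frac{B}{C_l}=r+\frac{w-\tau_l-3\eta}{C_l}.
\]
The budget allows $y$ at most $m$ expensive impressions. Hence
\[
C_lK(y)\le S(y)+\tau_l\le mw+\eta+\tau_l<rC_l .
\]
As $K(y)$ is an integer, $V(y)\le r-1$. The loss is at least $1+(w-\tau_l-3\eta)/C_l$, which approaches $1+\rho_l$.

\medskip\noindent\emph{Family 3: loss $1+\rho_u$, for $\tau_u<C_u$.} Fix $t$ with $\sqrt{\tau_u/C_u}<t<1$. For a large integer $r$ put
\[
n=r+(1-t)^2-\eta,\qquad \beta=\frac{t^2C_u}{n},\qquad B=(n+t)C_u .
\]
The cheap type has price $(1-t)C_u$ and value $\eta/M$. The expensive type has price $C_u+\beta\le W$ and value $1$. Let $x$ buy $t$ cheap clicks and $n$ expensive clicks. It spends exactly $B$ at CPC $C_u$, and $V(x)\ge n$.

Suppose that $y$ buys $n'$ expensive impressions. If it buys no cheap one, then $n'\beta\le\tau_u$, so $n'\le n\tau_u/(t^2C_u)<r$ for large $r$. If it buys a cheap one, the budget gives
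\[
n'(C_u+\beta)\le B-(1-t)C_u=n(C_u+\beta)-(1-t)^2C_u .
\]
So $n'\le r-\eta+(1-t)^2\beta/(C_u+\beta)<r$ for large $r$. In both cases $V(y)\le r-1+\eta$. The loss is at least $1+(1-t)^2-2\eta$, which approaches $1+\rho_u$ as $t\downarrow\sqrt{\tau_u/C_u}$ and $\eta\downarrow0$.

\medskip\noindent\emph{The conditions of Theorem~\ref{thm:main}.} In every family $K^*\ge V(x)\to\infty$, so the inequality in (a) eventually holds. For (b) we need only Families 1 and 3. In Family 1, $C^*=C_u$. In Family 3, cheap clicks contribute at most $\eta$ to the value, so an LP optimum has at least $n-\eta$ expensive clicks. The budget then allows at most $(t+\eta)/(1-t)$ cheap clicks. Hence $C^*\to C_u$ as $r\to\infty$, and the inequality in (b) eventually holds. This proves (i).

\medskip\noindent\emph{The 0-1 benchmark.} For each type, append new impressions of the same price whose click rates sum to the number of clicks that $x$ buys of that type. Give them $1-\eta/V(x)$ times the original value. Buying exactly the new impressions is feasible, so $V_d^*\ge V(x)-\eta$.

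If a greedy solution buys a new impression, then all $M$ originals of the same price lie strictly above its threshold line and are bought too. It is therefore not $\tau$-feasible. So $\tau$-feasible greedy solutions use only original impressions, and the bounds on $V(y)$ above still apply. The verification of (a) and (b) is unchanged. This proves (ii). \qed

\section{Proof for Theorem~\ref{thm:gap}}

At $\tau=0$ we have $\rho_u=1\le W/C_l=\rho_l$. If $K^*\ge\Gamma$, apply Theorem~\ref{thm:main}(a). Otherwise $V_c^*\le\om K^*\le\Gamma\om$, and the zero vector suffices.

For the converse, $W\ge C_l+C_u$ gives $\mu=(W-C_u)/\Delta$. For small $\eta>0$ put
\begin{equation}\label{eq:mu}
\mu_\eta=\frac{W-C_u}{\Delta+\eta}.
\end{equation}
Consider an instance with one expensive impression, of click rate $1$ and price $W$, and with cheap impressions of price $C_l-\eta$. All values are $1$. It has the following property:
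\begin{quote}
$(\ast)$ Every nonzero feasible 0-1 vector contains the expensive impression and at least $\mu_\eta$ cheap clicks.
\end{quote}
Indeed, the floor requires the expensive impression. With $c$ cheap clicks, the cap then reads $W-C_u\le c(\Delta+\eta)$.

Let $B=C_lK_0$, and take sufficiently many cheap impressions, each with click rate $a=(1-\eta)\mu_\eta/\lceil\mu\rceil\le1$. Every solution of (LP1) has $V=K\le B/C_l=K_0$. Equality is attained by buying the fraction $\eta K_0/(W-C_l+\eta)$ of the expensive impression, which is less than $1$ for small $\eta$, and filling up with cheap clicks. So $K^*=V_c^*=K_0$.

Since $\lceil\mu\rceil a<\mu_\eta$, property $(\ast)$ requires at least $\lceil\mu\rceil+1$ cheap impressions. The spend is then at least $W+(C_l-\eta)(\lceil\mu\rceil+1)a$. As $\eta\to0$ this tends to
\[
C_l\Big(\frac{W}{C_l}+\mu+\frac{\mu}{\lceil\mu\rceil}\Big)>C_lK_0=B .
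\]
So $V_d^*=0$ for small $\eta$. \qed

\section{Proof for Theorem~\ref{thm:poly}}

\emph{Part (i).} We may assume that $\varepsilon$ is rational and $\om>0$. Write $g_u=P_u-R_u$ and $g_l=P_l-R_l$, where
\begin{align*}
P_u(x)&=\sum_i a_i(w_i-C_u)_+x_i, & R_u(x)&=\sum_i a_i(C_u-w_i)_+x_i,\\
P_l(x)&=\sum_i a_i(C_l-w_i)_+x_i, & R_l(x)&=\sum_i a_i(w_i-C_l)_+x_i .
\end{align*}
Let $\mathcal F=\{K,V,P_u,R_u,P_l,R_l\}$ and $\gamma=\varepsilon/(3N)$. We first compute a list such that every $x\in\{0,1\}^N$ has a representative $x'$ in the list with
\begin{equation}\label{eq:list}
S(x')\le S(x),\qquad e^{-\gamma}F(x)\le F(x')\le e^{\gamma}F(x)\quad\text{for all }F\in\mathcal F .
\end{equation}

Put $\lambda=1+\gamma/N$. Divide the range of each $F$ into the cell $\{0\}$ and the cells $[f\lambda^r,f\lambda^{r+1})$ for $r=0,1,\dots$, where $f$ is the least positive coefficient of $F$, if there is one. The number of cells is polynomial in the input length and $1/\varepsilon$. Start with the empty solution. At step $i$, extend every listed solution by both values of coordinate $i$, and keep one solution of least spend for each six-tuple of cells.

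Adding the same nonnegative number to two quantities preserves a multiplicative bound between them. Replacing a solution by the one kept for its cells changes each $F$ by a factor of at most $\lambda$ and does not increase $S$. By induction, after step $i$ every prefix of length $i$ has a representative with no larger spend and with each $F$ within a factor $\lambda^i$. Since $\lambda^N\le e^\gamma$, this gives \eqref{eq:list}.

Next, repair each listed solution. If $g_u>0$, delete impressions in decreasing order of price until $g_u\le0$. If instead $g_l>0$, delete them in increasing order of price until $g_l\le0$. Return the most valuable feasible result, or the zero vector if there is none.

Let $x$ be a 0-1 optimum and $x'$ its representative. By assumption $K(x)\ge V_d^*/\om\ge1+\varepsilon+\mu$. Since $K(x)\le N$, \eqref{eq:list} gives
\[
S(x')\le B,\qquad K(x')\ge K(x)-\gamma N,\qquad V(x')\ge V(x)-\gamma N\om .
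\]
If $x'$ is feasible, we are done. Suppose that $g_u(x')>0$. Let $y$ be the repaired solution, $j$ the last deleted impression, and $E$ the set deleted before $j$. While $g_u>0$, the highest remaining price exceeds $C_u$, so the deletions do not change $R_u$. The cap is still violated after $E$ is deleted, and $P_u(x)\le R_u(x)$. Hence
\[
P_u(x')-P_u(E)>R_u(x')\ge e^{-\gamma}R_u(x)\ge e^{-\gamma}P_u(x)\ge e^{-2\gamma}P_u(x').
\]
So $P_u(E)\le2\gamma P_u(x')$. The set $E$ consists of the impressions of $x'$ with the largest contribution $(w_i-C_u)_+$ per click. Therefore
\[
\frac{K(E)}{K(x')}\le\frac{P_u(E)}{P_u(x')}\le2\gamma .
\]
Counting $j$, at most $2\gamma N+1$ clicks are deleted. It follows that
\[
V(y)\ge V_d^*-(1+\varepsilon)\om,\qquad K(y)\ge K(x)-1-\varepsilon\ge D/\Delta .
\]
Apply Lemma~\ref{lem:jump} with $\tau=0$. Adding $j$ to $y$ gives a high vector, so $y$ is not low. Also $g_u(y)\le0$ and $S(y)\le B$, so $y$ is feasible. If $g_l(x')>0$, the same argument applies with $P_l,R_l$ and $(C_l-w_i)_+$, and with high and low exchanged.

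\medskip\noindent\emph{Part (ii).} We reduce from Subset Sum, which is NP-complete \cite{karp}: given positive integers $b_1,\dots,b_n$ and $t\le\sum_i b_i$, decide whether some subset sums to $t$. Let $Q=1+\sum_i b_i$, fix any integer $M\ge10$, and put $\eta=1/(2QM)$ and $c_0=M+t/Q$. Create the following impressions, all of value $1$:
\begin{itemize}
\item $n$ impressions of price $1$, with click rates $b_i/Q$;
\item $M$ impressions of price $1$ and click rate $1$;
\item $M$ cheap impressions of price $\eta$ and click rate $1$.
\end{itemize}
Set $W=1$, $B=c_0+M\eta$, $C_l=B/(c_0+M)$ and $C_u=0.9$. Then $C_l<(M+1)/(2M)\le0.55$, so $\mu<2$.

A solution with $c$ clicks at price $1$ and $j\ge1$ cheap clicks has a CPC that increases strictly with $c/j$ and equals $C_l$ at $c/j=c_0/M$. The choice $(c,j)=(M,M-1)$ has a larger ratio, has CPC below $0.9$, and is within budget. So $V_d^*\ge2M-1$ on every such instance.

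If the Subset Sum instance is solvable, then $(c,j)=(c_0,M)$ is attainable and feasible, so $V_d^*\ge c_0+M$. Consider any feasible solution of value $c+j\ge c_0+M-1$. The budget gives $c\le c_0+1/(2Q)$. Both $c$ and $c_0$ are multiples of $1/Q$, so $c\le c_0$. If $j\le M-1$, the bound on the value gives $c\ge c_0$. If $j=M$, the floor gives $c\ge c_0$. Thus $c=c_0$. The click rates $b_i/Q$ sum to less than $1$, so the selected $b_i$ sum to $t$. An algorithm with loss at most $\om=1$ would therefore find a subset whenever one exists.

\medskip\noindent\emph{Part (iii).} Choose a rational $\eta\in(0,C_l)$ so that $\mu_\eta$ in \eqref{eq:mu} satisfies $1+\mu_\eta>L$. Given a Subset Sum instance, let $Q$ be as above, $M=\lceil\mu_\eta\rceil$ and $u=\mu_\eta/(M+t/Q)\le1$. Use an instance of the form described after \eqref{eq:mu}, with $M$ cheap impressions of click rate $u$ and $n$ cheap impressions of click rates $ub_i/Q$. Let $B=W+(C_l-\eta)\mu_\eta$.

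By $(\ast)$ and the budget, a nonzero feasible vector consists of the expensive impression and exactly $\mu_\eta$ cheap clicks. Conversely, any such vector has spend $B$ and CPC $C_u$, so it is feasible. Since $\mu_\eta=u(M+t/Q)$ and $\sum_i b_i/Q<1$, such a vector exists exactly when the Subset Sum instance is solvable. Hence $V_d^*=1+\mu_\eta>L$ in that case, and $V_d^*=0$ otherwise. \qed

\end{document}
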